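\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pbar}{\bar{p}}

\begin{document}
\title{A Short Proof of the Optimal Threshold\\ for Timely Memory Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a slotted status updating system in which fresh updates
are written to memory as a Bernoulli process, and a reader that knows the age
of the stored update pays a fixed cost to sample it. Ramani, Seskar and Yates
showed that a stationary deterministic threshold policy minimizes the long-run
average of client age plus sampling cost, and found the threshold and the
optimal cost. We give a self-contained proof of this theorem from two
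elementary properties of one explicit potential function. The proof does not
solve Bellman's equation, and it uses no discounting, existence theorem or
stationary distribution.
\end{abstract}

\section{Introduction}
This work concerns a status updating system in which a Writer stores
time-stamped updates in a shared memory and a Reader fetches them for a client.
A read can lower the Age of Information (AoI) \cite{kaul} at the client, but it
has a price. The question is which updates are worth reading.

Ramani, Seskar and Yates \cite{rsy} answered this question when a fresh update
is written in each slot independently with probability $p>0$, a read costs
$c\ge0$, and the Reader knows the ages in the memory and at the client. Their
main theorem says that it is average cost optimal to read exactly when the
memory has just been written and the client's age is at least
\[
\Big\lceil \sqrt{2c+(1/p-1/2)^2}-(1/p-1/2)\Big\rceil .
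\]

The difficulty lies in the comparison with all other policies. The state is
two-dimensional, the cost is unbounded, and a competing policy may skip an
update and then read it later, after seeing that nothing newer has arrived. We
handle all such policies with one inequality.

\subsection{Related Work}
The proof in \cite{rsy} first establishes monotonicity, concavity and two
structural properties for a discounted problem. It then bounds a first passage
cost in order to apply Sennott's theorem \cite{sennott}, solves the relative
cost recursions in three cases, and minimizes over the threshold.

The same decision problem arises as the single-user subproblem of Whittle index
scheduling. Hsu \cite{hsu} solved the version without a buffer, in which late
reads are impossible; see \cite{nino} for a recent treatment of that version
with general age costs. The buffered version, which is the present problem up
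to a shift of one slot, was studied by Jiang et al.\ \cite{jiang} and Sun et
al.\ \cite{sun}. They posit a separate threshold for each age of the stored
update, solve the two-dimensional Bellman equation, and check that the solution
is consistent with those thresholds. Tang et al.\ \cite{tang} extend this
approach to nonlinear costs and unreliable channels.

Saurav and Vaze \cite{saurav} treat a continuous-time analogue by reducing to
policies that send an update at once or never, and then using a renewal-reward
formula and a variance bound. Such a reduction would need its own proof here. A
late read can depend on the absence of later writes, so moving it earlier need
not give a causal policy.

Several of our ingredients come from these works. The post-action age is used
in \cite{hsu}, and the difference of the two ages is used as a coordinate in
\cite{jiang}. At integers, our function $W$ in \eqref{eq:W} is the index of
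\cite[Theorem~7]{hsu}. The relations among the sampling cost, the optimal cost
and the threshold appear in an equivalent form in \cite[Theorem~1]{sun}.
Bounding an average cost by means of a trial function is classical, both in
dynamic programming \cite{odoni} and in amortized analysis \cite{tarjan}.

\subsection{Contributions and Paper Outline}
Our contribution is the potential function \eqref{eq:Phi} and the proof that it
yields. When the memory is fresh, the potential has the form of the relative
cost function in \cite{jiang,tang}. When the memory is stale, it simply caps
the difference of the two ages at a constant. In general it then fails to solve
Bellman's equation, but it still gives a tight lower bound. This removes both
the family of thresholds in \cite{jiang,sun,tang} and the structural analysis
in \cite{rsy}.

Section~\ref{sec:model} states the model. Section~\ref{sec:opt} contains the
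whole proof, which invokes no result from the works above.
Section~\ref{sec:num} gives numerical examples. Three corollaries, not needed
for the theorem, are proved in the Appendix.

\section{System Model}\label{sec:model}
We use the model of \cite{rsy}, with slots $t=0,1,2,\ldots$ and parameters
$0<p\le1$ and $c\ge0$. We write $\pbar=1-p$ and $u^+=\max\{u,0\}$. The state at
the start of slot $t$ is a pair of integers $(x(t),y(t))$, where $x(t)\ge0$ is
the age in the memory and $y(t)\ge1$ is the age at the client. We call $y-x$
the \emph{gap}. The initial state is fixed but arbitrary.

\subsection{Reading and Writing Source Updates}
It is convenient to split each transition into two steps.
\begin{itemize}
\item Reading: The Reader picks $a(t)\in\{0,1\}$. A read, $a(t)=1$, replaces
$(x,y)$ by $(x,x)$. Idling, $a(t)=0$, leaves the pair as it is.
\item Writing: The resulting pair, again denoted $(x,y)$, moves to $(0,y+1)$ if
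there is a write and to $(x+1,y+1)$ otherwise. A write has probability $p$,
independently of all states and actions so far.
\end{itemize}
Composing the two steps gives the transition law of \cite{rsy}.

\subsection{Markov Decision Process Formulation}
A policy $\pi$ chooses $a(t)$ from the current state and the past, possibly at
random. Its cost over $T$ slots is
\begin{equation}
J_T^\pi=\sum_{t=0}^{T-1}\E_\pi[\,y(t)+c\,a(t)\,],
\end{equation}
and its average cost is $\limsup_{T\to\infty}J_T^\pi/T$. Only finitely many
states are reachable by any given slot, so every expectation below is finite.

For an integer $Y_0\ge0$, the \emph{policy with threshold $Y_0$} reads if and
only if $x=0$ and $y\ge Y_0$. It is stationary and deterministic. Thresholds
$0$ and $1$ define the same policy.

\section{Characterization of Cost Optimality}\label{sec:opt}
\subsection{Potential Function}
The function
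\begin{equation}\label{eq:W}
W(u)=\frac{u}{p}+\sum_{k\ge1}(u-k)^+,\qquad u\ge0,
\end{equation}
is continuous and increases strictly from $0$ to $\infty$. Let $\theta\ge0$ be
the solution of $W(\theta)=c$. For integers $x,y\ge0$, define the potential by
truncating the two terms of $W(\theta)$:
\begin{equation}\label{eq:Phi}
\Phi(x,y)=\frac{\min\{y-x,\theta\}}{p}+\sum_{k=1}^{y}(\theta-k)^+ .
\end{equation}
We need one property of $\Phi$ for each step of a slot.

\begin{proposition}[Reading]\label{prop:read}
We have $c+\Phi(x,x)-\Phi(x,y)\ge0$, with equality if $x=0$ and $y\ge\theta$.
\end{proposition}
\begin{proof}
Clearly $\Phi(x,x)\ge0$ and $\Phi(x,y)\le W(\theta)=c$. Both are equalities if
$x=0$ and $y\ge\theta$.
\end{proof}

\begin{proposition}[Writing]\label{prop:write}
The expected change of $\Phi$ in a writing step from $(x,y)$ is
$\theta-\min\{y-x,\theta\}$.
\end{proposition}
\begin{proof}
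The first term of \eqref{eq:Phi} changes only if there is a write, which has
probability $p$. Its expected change is therefore
$\min\{y+1,\theta\}-\min\{y-x,\theta\}$. The second term always grows by
$(\theta-y-1)^+=\theta-\min\{y+1,\theta\}$.
\end{proof}

\subsection{Average Cost Optimality}
For integers $Y_0\ge1$, let
\begin{align}
g_0(Y_0)&=\frac1p+\frac{c+Y_0(Y_0-1)/2}{Y_0-1+1/p}\label{eq:g0}\\
&=\frac12\left(\frac1p+Y_0+\frac{2cp+\pbar/p}{pY_0+\pbar}\right).\label{eq:g0b}
\end{align}
The second form is the one in \cite{rsy}. The two agree because
$Y_0(Y_0-1)=(Y_0-1/p)(Y_0-1+1/p)+\pbar/p^2$.

\begin{theorem}\label{thm:main}
Let $0<p\le1$ and $c\ge0$. Let $\pi^*$ be the policy with threshold
$Y_0^*=\lceil Y'\rceil$, where
\begin{equation}
Y'=\sqrt{2c+(1/p-1/2)^2}-(1/p-1/2).
\end{equation}
For every initial state and every policy $\pi$,
\begin{equation}\label{eq:main}
\liminf_{T\to\infty}\frac{J_T^\pi}{T}\ \ge\
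\lim_{T\to\infty}\frac{J_T^{\pi^*}}{T}=\frac1p+\theta .
\end{equation}
Thus $\pi^*$ is average cost optimal. The optimal cost $g=1/p+\theta$ equals
$g_0(Y_0^*)$ if $c>0$, and $1/p$ if $c=0$.
\end{theorem}

\begin{proof}
\emph{The formulas.} For an integer $n\ge0$ we have $W(n)=n/p+n(n-1)/2$, and so
\[
n\ge\theta\iff n^2+(2/p-1)n\ge2c\iff n\ge Y'.
\]
Hence $Y_0^*=\lceil\theta\rceil$, and $\pi^*$ reads exactly when $x=0$ and
$y\ge\theta$. If $c=0$, then $\theta=0$. If $c>0$, then
$c=\theta/p+\sum_{k=1}^{Y_0^*-1}(\theta-k)$, and solving for $\theta$ gives
$1/p+\theta=g_0(Y_0^*)$.

\emph{One slot.} Fix a policy. Let $\Phi_t=\Phi(x(t),y(t))$, and let $z(t)$ be
the gap after the reading step of slot $t$. Propositions~\ref{prop:read}
and~\ref{prop:write} give
\[
\E[\,c\,a(t)+\Phi_{t+1}-\Phi_t\,]\ge\theta-\E[\min\{z(t),\theta\}].
\]
Adding the expectation of $y(t+1)=x(t)+1+z(t)$ yields
\begin{multline}\label{eq:slot}
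\E[\,y(t+1)+c\,a(t)\,]+\E[\,\Phi_{t+1}-\Phi_t\,]\\
\ge \E[x(t)+1]+\theta+\E[(z(t)-\theta)^+].
\end{multline}
Under $\pi^*$ this is an equality, since every read of $\pi^*$ falls in the
equality case of Proposition~\ref{prop:read}.

\emph{Averaging.} We average \eqref{eq:slot} over $t=0,\ldots,T-1$ and let
$T\to\infty$, using three observations.
\begin{itemize}
\item The gap can decrease only by being reset to $0$, so
$-x(0)/p\le\Phi_t\le c$. The potential terms telescope, and their average tends
to $0$.
\item Under any policy $\E[x(t+1)]=\pbar\,\E[x(t)+1]$, so $\E[x(t)+1]\to1/p$.
\item The last term of \eqref{eq:slot} is nonnegative, and under $\pi^*$ it
tends to $0$. Indeed, $\pi^*$ leaves $z(t)\le\theta$ whenever $x(t)=0$, and $z$
is constant between writes. So $z(t)>\theta$ is possible only before the first
write, and the term is at most $y(0)\,\pbar^{\,t}$.
\end{itemize}
It follows that
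\[
K_T^\pi=\sum_{t=0}^{T-1}\E_\pi[\,y(t+1)+c\,a(t)\,]
\]
satisfies $\liminf K_T^\pi/T\ge1/p+\theta=\lim K_T^{\pi^*}/T$. Since
$K_{T-1}^\pi\le J_T^\pi\le y(0)+K_T^\pi$, this proves \eqref{eq:main}.
\end{proof}

To see where work was saved, consider a stale state with $x\ge1$ and
$y-x>\theta>1$. Reading there makes Proposition~\ref{prop:read} strict, and
idling makes the last term of \eqref{eq:slot} positive. An exact solution of
Bellman's equation has to decide which action is better in each such state. The
proof above does not, because $\pi^*$ never visits these states after the first
write.

The discounted value function and the relative cost function, which are tools
in \cite{rsy}, play no role here, and we make no claims about them. The cost of
an arbitrary threshold and the lower bound on $g$
\cite[Lemmas~1 and~2]{rsy} now follow from the theorem. We keep its assumptions
$0<p\le1$ and $c\ge0$.

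\begin{corollary}\label{cor:all}
From every initial state, the policy with threshold $Y_0\ge1$ has average cost
$g_0(Y_0)$. It is optimal if and only if $Y_0-1\le Y'\le Y_0$. In particular,
the optimal threshold is unique when $Y'$ is not an integer.
\end{corollary}

\begin{corollary}\label{cor:lb}
The optimal average cost obeys
\begin{equation}\label{eq:lb}
g\ge 1/2+\sqrt{2c+1/p^2-1/p}.
\end{equation}
\end{corollary}

The potential also gives a guarantee for finite horizons.

\begin{corollary}\label{cor:finite}
If $x(0)=0$, then $J_T^{\pi^*}\le J_T^\pi+c$ for every $T\ge1$ and every policy
$\pi$.
\end{corollary}

\section{Numerical Evaluation}\label{sec:num}
Take $c=80$ and $p=1/2$. Then $W(11)=77$ and $W(12)=90$, and $W$ is affine in
between. Hence $\theta=11+3/13$, $Y_0^*=12$ and $g=13+3/13$.
Table~\ref{tab:num} adds two more values of $p$. The numbers $\theta$ and $Y'$
differ slightly, because $Y'$ inverts the quadratic $u/p+u(u-1)/2$ while
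$\theta$ inverts its piecewise linear interpolant $W$. They have the same
ceiling, but it is $\theta$ that gives the exact cost.

\begin{table}[t]
\centering
\caption{Optimal threshold and average cost for $c=80$}
\label{tab:num}
\begin{tabular}{cccccc}
\hline
$p$ & $\theta$ & $Y'$ & $Y_0^*$ & $g$ & Bound \eqref{eq:lb}\\
\hline
$0.1$ & $6.313$ & $6.319$ & $7$ & $16.313$ & $16.311$\\
$0.5$ & $11.231$ & $11.238$ & $12$ & $13.231$ & $13.228$\\
$1$ & $12.154$ & $12.159$ & $13$ & $13.154$ & $13.149$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
This paper gave a direct proof of the optimal threshold for a Reader that
observes Bernoulli writes and pays a fixed cost per read. The existence of a
stationary optimal policy, its threshold form and its cost all follow from
averaging the single inequality \eqref{eq:slot}. The lower bound in
\eqref{eq:main} also applies to a Reader that cannot observe the writes, but
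such a Reader cannot in general implement $\pi^*$. That problem, raised in
\cite{rsy}, is not settled here.

\section*{Appendix}

\subsection*{Proof of Corollary~\ref{cor:all}}
Fix $p$, the initial state and the policy $\pi$ with threshold $Y_0$, and let
$c$ vary. Both $J_T^\pi/T$ and $g_0(Y_0)$ are affine in $c$. For
$W(Y_0-1)<c\le W(Y_0)$ we have $\pi=\pi^*$, so their difference tends to $0$ by
Theorem~\ref{thm:main}. Affine functions that tend to $0$ at two points tend to
$0$ everywhere. Hence $J_T^\pi/T\to g_0(Y_0)$ for all $c\ge0$.

Substituting $c=W(\theta)$ in \eqref{eq:g0} gives
\[
g_0(Y_0)-g=\frac{\sum_{k=1}^{Y_0-1}(k-\theta)^+
+\sum_{k\ge Y_0}(\theta-k)^+}{Y_0-1+1/p}.
\]
This vanishes exactly when $Y_0-1\le\theta\le Y_0$. Equivalently
$W(Y_0-1)\le c\le W(Y_0)$, that is, $Y_0-1\le Y'\le Y_0$. \qed

\subsection*{Proof of Corollary~\ref{cor:lb}}
Let $Y_0=\max\{Y_0^*,1\}$ and $L=Y_0-1+1/p>0$. Then $g=g_0(Y_0)$. By
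\eqref{eq:g0b} and the inequality of arithmetic and geometric means,
\[
g=\frac12+\frac12\Big(L+\frac{2c+\pbar/p^2}{L}\Big)
\ge\frac12+\sqrt{2c+\pbar/p^2},
\]
which is \eqref{eq:lb}. \qed

\subsection*{Proof of Corollary~\ref{cor:finite}}
The quantity
\[
B=y(0)+\Phi_0+\sum_{t=0}^{T-2}\big(\E[x(t)+1]+\theta\big)
\]
does not depend on the policy. Summing \eqref{eq:slot} over $t=0,\ldots,T-2$
and dropping its last term gives
\[
J_T^\pi\ge B+\E_\pi[\,c\,a(T-1)-\Phi_{T-1}\,]\ge B-c .
\]
Since $x(0)=0$, the policy $\pi^*$ has $z(t)\le\theta$ for all $t$, so the
first inequality is an equality for $\pi^*$. Moreover $\Phi_t\ge0$, and
$\Phi_t=c$ whenever $\pi^*$ reads. Hence $c\,a(T-1)\le\Phi_{T-1}$ under
$\pi^*$, and $J_T^{\pi^*}\le B\le J_T^\pi+c$. \qed

\end{document}
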